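\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\inner}[2]{\left\langle {#1}, {#2} \right\rangle}
\newcommand{\norm}[1]{\left\lVert {#1} \right\rVert}
\newcommand{\abs}[1]{\left\lvert {#1} \right\rvert}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Mittag-Leffler convergence without a chain rule]{Mittag-Leffler convergence of the fractional gradient method without a chain rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

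\begin{abstract}
Hai and Rosenfeld showed that the $\psi$-Caputo gradient method approaches the minimizer of a strongly convex function at a Mittag-Leffler rate. We give a short, self-contained proof of their theorem, in a sharp form. The proof examines the integral equation at a single maximum point and rests on one elementary integral. It uses no fractional chain rule, no differentiability of the trajectory, and no prior knowledge of the sign of Mittag-Leffler functions.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Optimization problems}
Let $f:\R^d\to\R$ be strongly convex with parameter $m_f>0$, and consider the problem
\[
\min_{x\in\R^d}f(x),
\]
whose solution we call $y_*$. Along the continuous gradient method $z'=-\beta\nabla f(z)$, the distance from $z(t)$ to $y_*$ is at most $e^{-\beta m_ft}$ times its initial value. One usually proves this by differentiating $\norm{z-y_*}^2$. One may instead look at a time when the distance exceeds the proposed bound by the largest amount, and note that the velocity then points inward too strongly. We show that the second argument carries over to fractional order at very little cost.

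\subsection{Fractional calculus}
Liang, Wang and Yin \cite{LWY} studied the gradient method with a Caputo derivative in time. Hai and Rosenfeld \cite{HR} passed to the $\psi$-Caputo derivative of Almeida \cite{Al}, that is, to
\begin{equation}\label{flow}
{}^C\!D_{\ell,\psi}^\alpha z(t)=-\beta\nabla f(z(t)),\qquad z(\ell)=z_0,
\end{equation}
with $0<\alpha\leq1$ and $\beta>0$. Their main convergence result \cite[Theorem 5.2]{HR} is the estimate
\begin{equation}\label{HR-rate}
\norm{z(t)-y_*}^2\leq\norm{z_0-y_*}^2\,\calE_\alpha\bigl(-\beta m_f(\psi(t)-\psi(\ell))^\alpha\bigr),
\end{equation}
together with the resulting bound on $f(z(t))-f(y_*)$. Here $\calE_\alpha$ is the Mittag-Leffler function.

The proof in \cite{HR} has three ingredients: a chain rule inequality for convex functions, the solution formula for inhomogeneous linear equations \cite{JA}, and the inequality $\calE_{\alpha,\alpha}(-x)\geq0$ for the two-parameter Mittag-Leffler function, taken from Schneider's theorem on complete monotonicity \cite{Sch}. The chain rule is derived there for differentiable trajectories and for $\psi''\geq0$. For $\psi(t)=t$, differentiability had been removed by Gomoyunov \cite{Go}, through approximation, and by Tuan and Trinh \cite{TT}, through Vainikko's description of fractionally differentiable functions \cite{Va}.

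A sharper approach, due to Vergara and Zacher \cite{VZ}, uses a chain rule inequality for the norm in place of its square. The shortest version known to us is Kopteva's \cite[Theorem 2.2 and Lemma 2.8]{Ko}; see \cite[Section 2]{Ig} for a recent account. These works concern diffusion equations, but their method applies to \eqref{flow}. It requires either a proof that the trajectory is locally Lipschitz after the initial time, or a regularization of the kernel. It then requires a scalar comparison theorem, which in \cite{Ko,Ig} again comes from the solution formula and the sign of $\calE_{\alpha,\alpha}$.

\subsection{Aim and content}
We prove \cite[Theorem 5.2]{HR} under its stated hypotheses, with none of the three ingredients above and with no regularity or approximation step. They are replaced by one extremum principle, Lemma \ref{extremum}, whose proof takes a substitution and Fubini's theorem. The principle itself is known, and so are unsquared estimates of the type we obtain. What we offer is the short path from the definitions to the theorem. The sources of the individual ideas are given in Remarks \ref{credit-1} and \ref{credit-2}.

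Section \ref{sec-pre} fixes the hypotheses and the notion of solution. Section \ref{sec-aux} proves the extremum principle and deduces a decay estimate. Section \ref{sec-main} states and proves the theorem, and Section \ref{sec-con} concludes.

\subsection{Notations}
We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\R_{\geq\ell}\triangleq[\ell,\infty)$. The order $\alpha\in(0,1]$ is fixed throughout.

\section{Preliminaries}\label{sec-pre}

\subsection{Convex analysis}
The second of the following conditions is needed only for the bound on function values.

\begin{asu}\label{asu-f}
The objective $f:\R^d\to\R$ satisfies:
\begin{enumerate}
\item $f\in\calC^2$ and $\inner{\nabla^2f(x)v}{v}\geq m_f\norm{v}^2$ for all $x,v\in\R^d$, where $m_f>0$;
\item $\nabla f$ is Lipschitz with constant $M_f$.
\end{enumerate}
\end{asu}

Under (1), $f$ is coercive and strictly convex, so it has a unique minimizer $y_*$, and $\nabla f(y_*)=0$. Hence
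\begin{equation}\label{monotone}
\inner{\nabla f(y_*+v)}{v}=\int_0^1\inner{\nabla^2f(y_*+\theta v)v}{v}d\theta\geq m_f\norm{v}^2.
\end{equation}
If (2) holds as well, then
\begin{equation}\label{smooth}
f(y_*+v)-f(y_*)=\int_0^1\inner{\nabla f(y_*+\theta v)}{v}d\theta\leq\frac{M_f}{2}\norm{v}^2.
\end{equation}

\subsection{Fractional calculus}
The Riemann-Liouville integral and the Mittag-Leffler function are
\[
I^\alpha h(\tau)\triangleq\frac1{\Gamma(\alpha)}\int_0^\tau(\tau-s)^{\alpha-1}h(s)\,ds,
\qquad
\calE_\alpha(x)\triangleq\sum_{j\geq0}\frac{x^j}{\Gamma(j\alpha+1)},
\]
and $I^0$ is the identity. Euler's Beta integral shows that $I^\alpha I^{1-\alpha}=I^1$ on locally integrable functions, and that $I^\alpha$ sends $\tau^{j\alpha}/\Gamma(j\alpha+1)$ to the same expression with $j+1$ in place of $j$. Termwise integration therefore gives
\begin{equation}\label{ML}
b_\mu=1-\mu I^\alpha b_\mu,\qquad\text{where } b_\mu(\tau)\triangleq\calE_\alpha(-\mu\tau^\alpha).
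\end{equation}

\begin{asu}\label{asu-psi}
The weight $\psi:\R_{\geq\ell}\to\R_{\geq0}$ belongs to $\calC^1$, and $\psi'>0$.
\end{asu}

The $\psi$-fractional operators are
\[
I^\alpha_{\ell,\psi}x(t)\triangleq\frac1{\Gamma(\alpha)}\int_\ell^t(\psi(t)-\psi(s))^{\alpha-1}\psi'(s)x(s)\,ds,
\qquad
{}^C\!D^\alpha_{\ell,\psi}x\triangleq I^{1-\alpha}_{\ell,\psi}\bigl(x'/\psi'\bigr),
\]
with $I^0_{\ell,\psi}$ again the identity. As is well known, they are the ordinary operators in the time variable $\tau=\psi(t)-\psi(\ell)$: if $x(t)=X(\tau)$, then by substitution
\begin{equation}\label{clock}
I^\alpha_{\ell,\psi}x(t)=I^\alpha X(\tau),\qquad {}^C\!D^\alpha_{\ell,\psi}x(t)=I^{1-\alpha}X'(\tau).
\end{equation}
In particular, $I^\alpha_{\ell,\psi}\,{}^C\!D^\alpha_{\ell,\psi}x=x-x(\ell)$ for locally absolutely continuous $x$. Thus the following definition includes every classical solution of \eqref{flow}.

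\begin{defn}
By a \emph{solution} of \eqref{flow} we mean any continuous $z:\R_{\geq\ell}\to\R^d$ such that
\begin{equation}\label{volterra}
z=z_0-\beta I^\alpha_{\ell,\psi}(\nabla f\circ z).
\end{equation}
\end{defn}

\section{Auxiliary results}\label{sec-aux}

\subsection{Extremum principle}
The idea of the next proof is that the contribution of an initial interval $[0,a]$ to $I^\alpha h(T)$ is an integral of the values of $I^\alpha h$ on $[0,a]$ against a positive weight of mass at most one.

\begin{lem}\label{extremum}
Let $T>0$ and let $h:[0,T]\to\R$ be continuous. If $w\triangleq I^\alpha h$ attains its maximum over $[0,T]$ at $T$, then $h(T)\geq0$.
\end{lem}

\begin{proof}
Otherwise $h<0$ on $[a,T]$ for some $a\in(0,T)$. If $\alpha=1$, this gives $w(T)<w(a)$, a contradiction.

Let $\alpha<1$ and $0\leq s<a$. The substitution $v=(r-s)/(a-r)$ satisfies $dr/(a-r)=dv/(1+v)$ and $(1+v)(T-r)=(T-s)+(T-a)v$. Therefore
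\[
\int_s^a\frac{(r-s)^{\alpha-1}}{(a-r)^\alpha(T-r)}\,dr
=\int_0^\infty\frac{v^{\alpha-1}\,dv}{(T-s)+(T-a)v}
=c\,(T-s)^{\alpha-1},
\]
where rescaling $v$ by $T-s$ shows that $c\in(0,\infty)$ does not depend on $s$. So the positive function $p(r)\triangleq c^{-1}(a-r)^{-\alpha}(T-r)^{-1}$ satisfies
\begin{equation}\label{kernel}
(T-s)^{\alpha-1}=\int_s^a(r-s)^{\alpha-1}p(r)\,dr,\qquad 0\leq s<a.
\end{equation}
Taking $s=0$ and using $r^{\alpha-1}\geq T^{\alpha-1}$, we get $\int_0^ap\leq1$. Also $w(T)\geq w(0)=0$. Now discard the negative contribution of $[a,T]$ to $w(T)$, insert \eqref{kernel}, and apply Fubini's theorem ($h$ is bounded):
\[
w(T)<\frac1{\Gamma(\alpha)}\int_0^a(T-s)^{\alpha-1}h(s)\,ds=\int_0^ap(r)w(r)\,dr\leq w(T).
\]
This is a contradiction.
\end{proof}

\begin{rem}\label{credit-1}
For differentiable $w$, Lemma \ref{extremum} is Luchko's extremum principle \cite[Theorem 1]{Lu}. The present form is due to Feng, Li, Liu and Xu \cite[Theorem 2.1(iii)]{FLLX}, who derive it from the convex chain rule by mollification; it also follows from \cite{Va}. The weight $p$ is classical: up to reflection, it is the overshoot density of a stable subordinator (cf.\ \cite{Be}). A related Poisson-type formula for the Caputo derivative appears in \cite{Bu}. Positive representations of shifted kernels, of which \eqref{kernel} is an explicit instance, are used to prove invariance for Volterra equations in \cite[Appendix C]{ALP}.
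\end{rem}

\subsection{Decay estimate}
We apply the lemma to a fixed linear functional of the trajectory. Linear functionals commute with $I^\alpha$, which is why no chain rule is needed.

\begin{prop}\label{decay}
Let $\mu>0$, and let $u,g:[0,\tau_1]\to\R^d$ be continuous functions with
\[
u=u(0)+I^\alpha g,\qquad \inner{g}{u}\leq-\mu\norm{u}^2.
\]
Then $\norm{u(\tau)}\leq\norm{u(0)}\calE_\alpha(-\mu\tau^\alpha)$ for all $\tau\in[0,\tau_1]$.
\end{prop}

\begin{proof}
Put $b\triangleq\norm{u(0)}b_\mu$. Suppose that $\norm{u}-b$ has a positive maximum, attained at $T$. Then $T>0$, because $b(0)=\norm{u(0)}$. Let $e\triangleq u(T)/\norm{u(T)}$, or $e\triangleq0$ if $u(T)=0$. We have $\inner{e}{u}-b\leq\norm{u}-b$, with equality at $T$, so $\inner{e}{u}-b$ is also maximal at $T$. By \eqref{ML}, this function differs by a constant from $I^\alpha(\inner{e}{g}+\mu b)$. Lemma \ref{extremum} yields
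\[
0\leq\inner{e}{g(T)}+\mu b(T)\leq-\mu\bigl(\norm{u(T)}-b(T)\bigr)<0,
\]
which is impossible.
\end{proof}

\subsection{Mittag-Leffler function}
The familiar bounds on $\calE_\alpha$ need not be quoted, since they follow from the scalar case of Proposition \ref{decay}.

\begin{cor}\label{ML-bound}
For every $\mu\geq0$ we have $0\leq\calE_\alpha(-\mu)\leq\bigl(1+\mu/\Gamma(1+\alpha)\bigr)^{-1}$.
\end{cor}

\begin{proof}
For $0<\mu\leq\nu$, Proposition \ref{decay} applies to $u=b_\nu$ and $g=-\nu b_\nu$. At $\tau=1$ it gives $\abs{\calE_\alpha(-\nu)}\leq\calE_\alpha(-\mu)$. Hence the continuous function $x\mapsto\calE_\alpha(-x)$ is nonnegative and nonincreasing on $\R_{\geq0}$. Then \eqref{ML} gives $1=b_\mu(1)+\mu I^\alpha b_\mu(1)\geq b_\mu(1)\bigl(1+\mu/\Gamma(1+\alpha)\bigr)$.
\end{proof}

\begin{rem}\label{credit-2}
Proposition \ref{decay} is a counterpart, for continuous trajectories, of the norm estimates in \cite{VZ,Ko}. Freezing a supporting direction at an extremal point is a standard device in maximum principles for systems; see \cite{We}. The upper bound in Corollary \ref{ML-bound} is in \cite{Si,VZ}, and its one-line deduction from monotonicity is the usual one \cite[Section 2.3]{Ig}.
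\end{rem}

\section{The gradient method of Caputo type for strongly convex $f(\cdot)$}\label{sec-main}

We return to \eqref{flow}. In each display of items (1) and (2) below, the bound of the first term by the last is the assertion of \cite[Theorem 5.2]{HR}, and the middle term sharpens it.

\begin{thm}\label{main}
Let Assumptions \ref{asu-f}(1) and \ref{asu-psi} hold, and let $z$ be a solution of \eqref{flow} with $\alpha\in(0,1]$ and $\beta>0$. Write
\[
\rho(t)\triangleq\calE_\alpha\bigl(-\beta m_f(\psi(t)-\psi(\ell))^\alpha\bigr).
\]
\begin{enumerate}
\item For all $t\geq\ell$,
\[
\norm{z(t)-y_*}^2\leq\norm{z_0-y_*}^2\rho(t)^2\leq\norm{z_0-y_*}^2\rho(t).
\]
In particular, $z(t)\to y_*$ if $\psi(t)\to\infty$.
\item Under the further Assumption \ref{asu-f}(2), for all $t\geq\ell$,
\[
f(z(t))-f(y_*)\leq\frac{M_f}2\norm{z_0-y_*}^2\rho(t)^2\leq\frac{M_f}2\norm{z_0-y_*}^2\rho(t).
\]
\end{enumerate}
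\end{thm}

\begin{proof}
(1) With $\tau=\psi(t)-\psi(\ell)$, set $u(\tau)\triangleq z(t)-y_*$ and $g(\tau)\triangleq-\beta\nabla f(z(t))$. Then $u=u(0)+I^\alpha g$ by \eqref{clock} and \eqref{volterra}, and $\inner{g}{u}\leq-\beta m_f\norm{u}^2$ by \eqref{monotone}. Proposition \ref{decay} gives
\[
\norm{z(t)-y_*}\leq\norm{z_0-y_*}\rho(t).
\]
By Corollary \ref{ML-bound}, $0\leq\rho\leq1$, and $\rho(t)\to0$ if $\psi(t)\to\infty$.

(2) Combine (1) with \eqref{smooth}.
\end{proof}

\begin{rem}
For $f(x)=\frac{m_f}2\norm{x-y_*}^2$ and $M_f=m_f$, the function $z(t)=y_*+\rho(t)(z_0-y_*)$ is a solution by \eqref{ML}. Thus both bounds involving $\rho^2$ are attained.

The same example shows that the word ``converges'' in \cite[Theorem 5.2]{HR} presupposes an unbounded weight, although the estimates hold without one. Indeed, $\calE_\alpha(-x)$ has no zero on $\R_{\geq0}$: being nonnegative and nonincreasing, it would otherwise vanish on a half-line, which is impossible for a nonzero entire function. So $\rho$ has a positive limit when $\psi$ is bounded.
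\end{rem}

\section{Conclusions}\label{sec-con}
The Mittag-Leffler rate \eqref{HR-rate}, in its sharp form, follows from the identity \eqref{kernel} and an inspection of one maximum point. The argument covers every continuous solution of the integral equation and every $\calC^1$ weight with $\psi'>0$. This includes concave weights such as the Hadamard weight $\psi(t)=\ln t$ on $\R_{\geq1}$. The only information about $\calE_\alpha$ that enters is its power series.

\begin{thebibliography}{99}

\bibitem{ALP} E. Abi Jaber, M. Larsson and S. Pulido, \emph{Affine Volterra processes}, Ann. Appl. Probab. 29 (2019); arXiv:1708.08796.

\bibitem{Al} R. Almeida, \emph{A Caputo fractional derivative of a function with respect to another function}, Commun. Nonlinear Sci. Numer. Simul. 44 (2017), 460--481.

\bibitem{Be} J. Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.

\bibitem{Bu} C. Bucur, \emph{Local density of Caputo-stationary functions in the space of smooth functions}, arXiv:1506.07004.

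\bibitem{FLLX} Y. Feng, L. Li, J.-G. Liu and X. Xu, \emph{A note on one-dimensional time fractional ODEs}, arXiv:1712.08956.

\bibitem{Go} M. I. Gomoyunov, \emph{Fractional derivatives of convex Lyapunov functions and control problems in fractional order systems}, arXiv:1710.07003.

\bibitem{HR} P. V. Hai and J. A. Rosenfeld, \emph{The gradient descent method from the perspective of fractional calculus}, arXiv:1911.08058.

\bibitem{Ig} L. I. Ignat, \emph{Energy methods and optimal decay for time-fractional equations}, arXiv:2611.07185.

\bibitem{JA} F. Jarad and T. Abdeljawad, \emph{Generalized fractional derivatives and Laplace transform}, Discrete Contin. Dyn. Syst. Ser. S 13 (2020), 709--722.

\bibitem{Ko} N. Kopteva, \emph{Pointwise-in-time a posteriori error control for time-fractional parabolic equations}, arXiv:2105.05848.

\bibitem{LWY} S. Liang, L. Wang and G. Yin, \emph{Fractional differential equation approach for convex optimization with convergence rate analysis}, Optim. Lett. 14 (2020), 145--155.

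\bibitem{Lu} Y. Luchko, \emph{Maximum principle for the generalized time-fractional diffusion equation}, J. Math. Anal. Appl. 351 (2009), 218--223.

\bibitem{Sch} W. R. Schneider, \emph{Completely monotone generalized Mittag-Leffler functions}, Expo. Math. 14 (1996), 3--16.

\bibitem{Si} T. Simon, \emph{Comparing Fr\'echet and positive stable laws}, Electron. J. Probab. 19 (2014).

\bibitem{TT} H. T. Tuan and H. Trinh, \emph{Stability of fractional-order nonlinear systems by Lyapunov direct method}, arXiv:1712.02921.

\bibitem{Va} G. Vainikko, \emph{Which functions are fractionally differentiable?}, Z. Anal. Anwend. 35 (2016), 465--487.

\bibitem{VZ} V. Vergara and R. Zacher, \emph{Optimal decay estimates for time-fractional and other nonlocal subdiffusion equations via energy methods}, SIAM J. Math. Anal. 47 (2015), 210--239.

\bibitem{We} H. F. Weinberger, \emph{Invariant sets for weakly coupled parabolic and elliptic systems}, Rend. Mat. (6) 8 (1975), 295--310.

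\end{thebibliography}
\end{document}
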